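# Exact limits for positive delta sequences in spectral cut–off deconvolution

Claude

*Autonomous unpublished manuscript*

A density observed with additive errors can be estimated by smoothing the sample with a probability kernel and then inverting the convolution by spectral cut–off. This paper determines how well this can be done over a Sobolev ball of order $\nu$, when the characteristic function of the errors decreases regularly like a power. With the best non–random kernel and cut–off, the method is asymptotically minimax, constant included, if and only if $\nu\le\nu^*\approx1.713$. Just above this threshold the relative excess risk has exact order $(\nu-\nu^*)^{\nu^*+2}$. At $\nu=2$ the best kernel has two atoms, and for $\nu>2$ no probability kernel improves the constant of the cut–off alone. It is also shown that, if the observed density has a square integrable derivative, then with probability tending to one Mair's two–parameter cross–validation score has no minimum with positive bandwidth.

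## 1. Introduction

Mair (1994) proposed a deconvolution estimator with two parameters. The sample is first smoothed by a normal delta sequence of width $\sigma$, and the blurring operator is then inverted on a bounded set of frequencies. He obtained a rate of convergence over Sobolev balls and raised two questions. One is the search for a best approximate identity to replace the normal one. The other is whether his cross–validation score has a unique minimum, as his simulations suggested.

Under standard regularity conditions the rate cannot be improved (cf. Fan, 1993), so over a Sobolev ball the first question concerns the constant. This paper answers it for probability kernels and non–random parameters, under the power law (3.1) for the errors. The best constant is given by an extremal problem for characteristic functions. It equals the minimax constant over all estimators exactly when $\nu\le\nu^*$, where $\nu^*\approx1.713$ is the root in $(1,2)$ of

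$$\Gamma(1-\nu/2)\,\Gamma((1+\nu)/2)=2^\nu\sqrt\pi .$$

Optimal kernels are found explicitly for $\nu\le\nu^*$ and for $\nu\ge2$. In the remaining interval no closed form is obtained, but the order of the loss near $\nu^*$ is determined. Positivity of the kernel is essential to the threshold, since a signed kernel can produce the minimax filter for every $\nu$.

The second question has a negative answer in large samples. If the observed density has a square integrable derivative, then with probability tending to one the score is minimized only on the boundary $\sigma=0$. This covers every signal when the errors are double exponential, as in Mair's experiments. One derivative cannot be replaced by any smaller Sobolev order.

Exact minimax constants originate with Pinsker (1980). They are known for densities on the line (cf. Golubev, 1992; Rigollet, 2006; Efromovich, 2008) and for Gaussian inverse problems (cf. Cavalier, Tsybakov, 2002). Theorem 3.2 adapts that theory to supply the benchmark needed here. For non–negative kernels without a cut–off, the classical facts are that Pinsker's filter is a characteristic function only for $\nu\le1$, and that the kernel of Epanechnikov (1969) is optimal for two derivatives in direct estimation.

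With a cut–off, the filter need only agree with a characteristic function on an interval, which is the extension problem of Krein (1940). The constant (2.3) governing the extension of a power is classical (cf. Pólya, Szegő, 1931; Gneiting, 2000). The cosine series in Lemma 2.1 corresponds to the expansion of fractional Brownian motion in Dzhaparidze, van Zanten (2004). The contribution here is the reduction of the statistical problem to a one–sided extension problem, the resulting threshold, and the analysis of that problem when no exact extension exists.

Optimality results for one–parameter cross–validation (cf. Stone, 1984; Hesse, 1999) do not cover Mair's score, in which the loss itself depends on $\sigma$.

The extremal problem is studied in Section 2 and applied to deconvolution in Section 3. Section 4 treats the cross–validation score.

## 2. An extremal problem

Fix $b,\nu>0$, and write $\tilde g(s)=\int e^{isx}g(x)dx$. The letters $c,C$ denote positive constants which may change from line to line.

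DEFINITION 2.1 *A kernel family is a non–empty set $\mathcal K$ of real characteristic functions which is closed under dilations and locally uniform limits. A real characteristic function $\psi$ is feasible if $\psi(s)\ge1-s^\nu$ on $[0,1]$. Put*

$$V(\mathcal K)=\min\Big\{\int_0^1s^b\psi(s)^2ds:\ \psi\in\mathcal K\text{ feasible}\Big\}.$$

Every family contains the feasible function $1$. If $Y$ has characteristic function $\psi$, the truncation inequality states that

$$P(|Y|\ge2/y)\le\frac2y\int_0^y(1-\psi(s))ds. \tag{2.1}$$

Hence the feasible laws are tight and the minimum is attained. Clearly

$$V(\mathcal K)\ge V_0:=\int_0^1s^b(1-s^\nu)^2ds=\frac{2\nu^2}{(b+1)(b+1+\nu)(b+1+2\nu)}, \tag{2.2}$$

with equality if and only if some member of $\mathcal K$ equals $1-s^\nu$ on $[0,1]$. Let $\mathcal P$ be the family of all real characteristic functions.

For $0\le\nu<2$, define

$$\kappa=\kappa(\nu)=\frac{\Gamma(1-\nu/2)\,\Gamma((1+\nu)/2)}{2^\nu\sqrt\pi}. \tag{2.3}$$

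The function $\log\kappa$ is strictly convex, $\kappa(0)=1$, $\kappa(1)=1/2$, and $\kappa\to\infty$ as $\nu\to2$. So there is a unique $\nu^*\in(1,2)$ with $\kappa(\nu^*)=1$. Moreover $\kappa'(\nu^*)>0$, and $\kappa\le1$ exactly when $\nu\le\nu^*$.

For $0<\nu<2$, let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_{-\nu/2}$. Put

$$\Lambda_\beta(x)=\Gamma(1+\beta)(x/2)^{-\beta}J_\beta(x),\qquad \Lambda=\Lambda_{-\nu/2},$$

$$d_\nu=\int_0^\infty\frac{1-\cos2x}{x^{1+\nu}}dx,\qquad m_k=\frac{2}{d_\nu\, j_k^{\nu+2}J_{-\nu/2}'(j_k)^2}.$$

The function $\Lambda$ is even and entire of exponential type one, with $\Lambda(0)=1$. The expansions of Hankel and McMahon (cf. Watson, 1944) give, locally uniformly in $\nu$,

$$\Lambda(x)^2\le C(1+|x|)^{\nu-1},\quad m_k\le Ck^{-1-\nu},\quad 2j_k=2\pi k-\tfrac\pi2(\nu+1)+O(1/k). \tag{2.4}$$

LEMMA 2.1 *For $0<\nu<2$,*

$$\sum_km_k(1-\cos2j_ks)=|s|^\nu\quad\text{for }|s|\le1, \tag{2.5}$$

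$$\sum_km_k=\frac1{d_\nu}\int_0^\infty\frac{1-\Lambda(x)^2}{x^{1+\nu}}dx=\kappa. \tag{2.6}$$

PROOF. The quadrature formula of Frappier, Olivier (1993) and Grozev, Rahman (1995) is the following. If $\beta>-1$, $G$ is even and entire of exponential type at most $2$, and $x^{2\beta+1}G\in L^1(0,\infty)$, then

$$\int_0^\infty x^{2\beta+1}G(x)dx=2\sum_j\frac{j^{2\beta}}{J_\beta'(j)^2}G(j),$$

where $j$ runs over the positive zeros of $J_\beta$. Take $\beta=-\nu/2$ and $G=(1-F)/x^2$, where $F$ is one of $\cos2sx$, $\Lambda$, $\Lambda^2$. Integrability follows from (2.4), and so

$$\frac1{d_\nu}\int_0^\infty\frac{1-F(x)}{x^{1+\nu}}dx=\sum_km_k(1-F(j_k)).$$

The first choice gives (2.5). For each of the other two, the right side is $\sum m_k$. Finally,

$$\int_0^\infty\frac{1-\Lambda_\beta(x)}{x^{1+\nu}}dx=\frac{\Gamma(1+\beta)\Gamma(1-\nu/2)}{\nu2^\nu\,\Gamma(1+\beta+\nu/2)}.$$

This follows from Poisson's integral for $\beta>-1/2$, and extends analytically to $\beta>\max(-1,-\nu-1/2)$. Its value at $\beta=-1/2$ is $2^{-\nu}d_\nu$, so its value at $\beta=-\nu/2$ is $\kappa d_\nu$. ∎

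THEOREM 2.1

*(i) If $\nu\le\nu^*$, then $V(\mathcal P)=V_0$, and the minimum is attained by*

$$\psi(s)=1-\kappa+\sum_km_k\cos2j_ks. \tag{2.7}$$

*(ii) If $\nu^*<\nu<2$, then $V_0<V(\mathcal P)\le\int_0^1s^b\cos^2(\sqrt2s)ds$.*

*(iii) If $\nu=2$, the only minimizer is $\cos\sqrt2s$, and $V(\mathcal P)>V_0$.*

*(iv) If $\nu>2$, the only feasible function is $1$, and $V(\mathcal P)=1/(b+1)>V_0$.*

PROOF. (i) Since $\kappa\le1$, (2.6) shows that (2.7) is a characteristic function. By (2.5) it equals $1-s^\nu$ on $[0,1]$.

(ii) The upper bound holds because $\cos\sqrt2s\ge1-s^2\ge1-s^\nu$ on $[0,1]$. For the lower bound, put

$$\ell=\kappa^{-1/\nu}<1,\qquad h=1-\ell,\qquad r=1-h/2,$$

and let $0<\eta\le h/4$. Fix a smooth even probability density $\chi$ supported in $[-1,1]$ with $\tilde\chi\ge0$. Define $A$ by

$$\tilde A(x)=\Lambda(rx/2)^2\,\tilde\chi(\eta x). \tag{2.8}$$

Then $A$ is smooth and even, and $\int A=1$. By the Paley–Wiener theorem it vanishes for $|s|\ge r+\eta$, and in particular for $|s|\ge1-h/4$. Since $\tilde\chi\le1$, Fubini's theorem and (2.6) give

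$$\int|s|^\nu A(s)ds=\frac1{d_\nu}\int_0^\infty\frac{1-\tilde A(2x)}{x^{1+\nu}}dx\ge\kappa r^\nu=(r/\ell)^\nu\ge1+h/2.$$

Let $\psi$ be the characteristic function of $Y$, assume that it is feasible, and write $\Delta(s)=\psi(s)-1+|s|^\nu$. Since $\int\psi A=\mathbb E\,[\tilde A(Y)]\ge0$,

$$\int_{-1}^1\Delta(s)A(s)ds\ge h/2. \tag{2.9}$$

Thus $\Delta$ does not vanish identically on $[0,1]$, and (2.2) is strict.

(iii) By Fatou's lemma, a feasible law satisfies

$$\mathbb E\,[Y^2]\le\liminf_{s\to0}2(1-\psi(s))/s^2\le2.$$

For $0<u\le\sqrt2$ and all real $y$,

$$\cos y\ge\cos u-\frac{\sin u}{2u}(y^2-u^2),$$

with equality only if $|y|=u$. Indeed, the derivative of the difference is $y(\sin u/u-\sin y/y)$, which is negative on $(0,u)$ and positive on $(u,\infty)$.

Taking $y=sY$ and $u=\sqrt2s$ gives $\psi(s)\ge\cos\sqrt2s>1-s^2$ on $(0,1]$. The first inequality, a form of that of Mandelstam, Tamm (1945), is an equality only if $|Y|=\sqrt2$ almost surely.

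(iv) The same use of Fatou's lemma gives $\mathbb E\,[Y^2]=0$. ∎

The test function (2.8) is sharp enough to find the size of the gap near the threshold.

THEOREM 2.2 *There are $c,C>0$, depending only on $b$, such that for all $\nu>\nu^*$ sufficiently close to $\nu^*$,*

$$c(\nu-\nu^*)^{\nu^*+2}\le V(\mathcal P)-V_0\le C(\nu-\nu^*)^{\nu^*+2}.$$

PROOF. All estimates below are uniform for $\nu$ near $\nu^*$. Since $\kappa'(\nu^*)>0$, the number $h$ is of exact order $\nu-\nu^*$, and $h^{\nu-\nu^*}\to1$. It therefore suffices to show that the gap is of exact order $h^{\nu+2}$. For feasible $\psi$, one has $0\le\Delta(s)\le s^\nu$ on $[0,1]$ and

$$\int_0^1s^b\psi^2ds-V_0=\int_0^1s^b\Delta\,\big(2(1-s^\nu)+\Delta\big)ds. \tag{2.10}$$

For the upper bound, let $\Psi(s)$ denote the series in (2.5), now for all real $s$. By (2.4), $\cos2j_k=-\sin(\pi\nu/2)+O(1/k)$ and $\sum m_kj_k^2/k\le C$. Hence, for $0\le t\le1/2$,

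$$\begin{aligned}\Psi(1+t)+\Psi(1-t)-2\Psi(1)&=2\sum_km_k\cos(2j_k)(1-\cos2j_kt)\\&=-2\sin(\pi\nu/2)\,t^\nu+O(t^2).\end{aligned}$$

Using (2.5) at $1$ and $1-t$ gives

$$(1+t)^\nu-\Psi(1+t)=2\sin(\pi\nu/2)\,t^\nu+O(t^2). \tag{2.11}$$

By (2.6), $\psi(s)=1-\Psi(s/\ell)/\kappa$ is a characteristic function. For this function,

$$\Delta(s)=\kappa^{-1}\big((s/\ell)^\nu-\Psi(s/\ell)\big).$$

This vanishes on $[0,\ell]$. For small $h$, (2.11) shows that $0\le\Delta\le Ch^\nu$ on $[\ell,1]$. So $\psi$ is feasible, and (2.10) is at most $Ch^{\nu+2}$.

For the lower bound, two properties of $A$ are needed. First, by (2.4),

$$|A(s)|\le C\int(1+|x|)^{\nu-1}\tilde\chi(\eta x)dx\le C\eta^{-\nu}. \tag{2.12}$$

Second, there is a fixed $s_0>0$ such that, for small $h$,

$$A(s)\le0\quad\text{for }\eta<|s|\le s_0. \tag{2.13}$$

To see this, square Hankel's expansion to obtain

$$\Lambda(x/2)^2=c_0|x|^{\nu-1}+\mathrm{Re}\,\big[(c_1|x|^{\nu-1}+c_2|x|^{\nu-2})e^{i|x|}\big]+\rho(x),$$

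where $c_0>0$, $c_1,c_2$ are complex constants, and $\rho\in L^1(\mathbb R)$. Take inverse Fourier transforms as distributions. Away from the origin, $|x|^{\nu-1}$ has inverse transform $\pi^{-1}\Gamma(\nu)\cos(\pi\nu/2)|s|^{-\nu}$, which tends to $-\infty$ as $s\to0$. The oscillating terms contribute multiples of $|s\pm1|^{-\nu}$ and $|s\pm1|^{1-\nu}$, which are bounded on $[-1/2,1/2]$. The contribution of $\rho$ is also bounded.

So the inverse transform of $\Lambda(x/2)^2$ is negative on a fixed punctured neighbourhood of zero. The function $A$ is obtained from it by dilation by $r$ and convolution with a probability density on $[-\eta,\eta]$. This proves (2.13).

Now (2.9), (2.12), (2.13) and $0\le\Delta\le|s|^\nu$ imply

$$h/2\le C\eta+C\eta^{-\nu}\int_{s_0}^{1-h/4}\Delta(s)ds.$$

Take $\eta$ to be a sufficiently small fixed multiple of $h$. The last integral is then at least $ch^{\nu+1}$. On its range $s^b(1-s^\nu)\ge s_0^bh/4$, so (2.10) is at least $ch^{\nu+2}$. ∎

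A feasible function is non–negative on $[-1,1]$, which is the only part that will enter the estimator. Mair's abstract setting also takes the smoothing operator to be positive, that is, $\psi\ge0$ at the discarded frequencies as well. For the family $\mathcal P_+$ of non–negative characteristic functions, $V(\mathcal P_+)=V_0$ if and only if $\nu\le1$. For $\nu\le1$, Pólya's criterion applies to $(1-|s|^\nu)_+$. For $\nu>1$, (2.1) shows that a feasible law has a finite mean, so $\psi$ is differentiable. Equality in (2.2) would then force $\psi(1)=0$ and $\psi'(1)=-\nu$, contradicting $\psi\ge0$.

## 3. Application to deconvolution

Let $X_1,\dots,X_n$ be independent with density $p=w*f$, where the error density $w$ is known. Assume from now on that $\tilde w$ is even, positive, strictly decreasing on $[0,\infty)$ and continuously differentiable for large $s$. Assume also that, for some $a,c_w>0$,

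$$s^{2a}\tilde w(s)\to c_w,\qquad s^{2a}\tilde w'(s)\to0,\qquad\text{as }s\to\infty. \tag{3.1}$$

Examples are $\tilde w(s)=(1+s^2)^{-a}$, where $a=1$ gives the double exponential law. Put $b=4a$. For fixed $\nu,E>0$, let $\mathcal S$ be the set of probability densities with

$$\|f\|_\nu^2=\frac1{2\pi}\int(1+s^2)^\nu|\tilde f(s)|^2ds\le E^2.$$

With $\phi_n(s)=n^{-1}\sum_je^{isX_j}$, consider the estimator

$$\hat f_{\psi,L}(x)=\frac1{2\pi}\int_{-L}^Le^{-isx}\frac{\psi(s)\phi_n(s)}{\tilde w(s)}ds. \tag{3.2}$$

Mair's estimator (3.7) is the case $\psi(s)=\exp(-\sigma^2s^2/2)$, $\alpha=\tilde w(L)$. For real even $\psi$ and $g=\psi1_{[-L,L]}$, Plancherel's theorem gives

$$\mathbb E\,[\|\hat f_{\psi,L}-f\|^2]=\frac1\pi\int_0^\infty(1-g)^2|\tilde f|^2ds+\frac1{\pi n}\int_0^\infty g^2\big(\tilde w^{-2}-|\tilde f|^2\big)ds. \tag{3.3}$$

Define

$$r_n(\mathcal K)=\inf_{\psi\in\mathcal K,\,L>0}\ \sup_{f\in\mathcal S}\mathbb E\,[\|\hat f_{\psi,L}-f\|^2],\qquad r_n=\inf_{\hat f}\sup_{f\in\mathcal S}\mathbb E\,[\|\hat f-f\|^2],$$

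where the second infimum is over all estimators.

Asymmetric kernels would not lower $r_n(\mathcal P)$, since replacing $\psi$ by its real part increases neither bias nor variance. Requiring the kernel to have a smooth density would not raise it, since $\psi(s)e^{-\epsilon s^2}\to\psi(s)$ uniformly on $[-L,L]$ as $\epsilon\to0$.

The risks will be expressed in terms of

$$\begin{aligned}R_n(V)&=\min_{\lambda>0}\Big\{E^2\lambda^{-2\nu}+\frac{V\lambda^{b+1}}{\pi c_w^2n}\Big\}\\&=\frac{2\nu+b+1}{b+1}\,E^2\Big(\frac{(b+1)V}{2\pi\nu c_w^2E^2n}\Big)^{2\nu/(2\nu+b+1)}.\end{aligned} \tag{3.4}$$

THEOREM 3.1 *For every kernel family, $r_n(\mathcal K)\sim R_n(V(\mathcal K))$ as $n\to\infty$.*

PROOF. Let $\psi$ attain $V(\mathcal K)$, and let $\lambda$ attain the corresponding minimum in (3.4). Use $\psi(\cdot/\lambda)$ and $L=\lambda$ in (3.2). Then $|1-g(s)|\le|s/\lambda|^\nu$ for all $s$, so the squared bias is at most $E^2\lambda^{-2\nu}$. By (3.1) and bounded convergence, the variance is at most $(1+o(1))V(\mathcal K)\lambda^{b+1}/(\pi c_w^2n)$. This proves the upper bound.

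For the lower bound, choose $g_n=\psi_n1_{[-L_n,L_n]}$ with maximal risk at most $r_n(\mathcal K)+1/n$. Write its maximal squared bias over $\mathcal S$ as $E^2\lambda_n^{-2\nu}$. By the upper bound, $\lambda_n\to\infty$. By (3.3),

$$r_n(\mathcal K)\ge E^2\lambda_n^{-2\nu}+\frac1{\pi n}\int_0^\infty g_n^2\tilde w^{-2}ds-\frac{E^2+1}n. \tag{3.5}$$

Fix $0<\epsilon<1$. By dilating the Fejér density, choose a density $f_0$ with $\tilde f_0$ supported in $[-1,1]$ and $\|f_0\|_\nu^2\le\epsilon E^2$. For all large $t$, the function

$$f_0(x)(1+a_t\cos tx),\qquad a_t^2=2(1-\epsilon)E^2(t+2)^{-2\nu}/\|f_0\|^2,$$

belongs to $\mathcal S$. Let $k$ be the probability density proportional to $|\tilde f_0|^2$. The bound on the bias at this function yields

$$(1-\epsilon)\int_{-1}^1(1-g_n(t+u))^2k(u)du\le\big((t+2)/\lambda_n\big)^{2\nu}.$$

Integrate over $x\lambda_n-1\le t\le y\lambda_n+1$ and divide by $\lambda_n$. Letting $n\to\infty$ and then $\epsilon\to0$ gives

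$$\limsup_n\int_x^y(1-g_n(\lambda_ns))^2ds\le\int_x^ys^{2\nu}ds \tag{3.6}$$

for $0<x<y$. Since the integrand is bounded, this also holds for $x=0$.

If $L_n/\lambda_n\le x<1$ along a subsequence, then (3.6) gives $1-x\le\int_x^1s^{2\nu}ds$, which is false. Hence $\liminf L_n/\lambda_n\ge1$, and $g_n$ may be replaced by $\psi_n$ in (3.6) when $y<1$.

By (3.6) with $x=0$, the Cauchy–Schwarz inequality and (2.1), the laws with characteristic functions $\psi_n(\lambda_n\cdot)$ are tight. Every subsequential limit belongs to $\mathcal K$, and is feasible by (3.6). Fatou's lemma and (3.1) now give

$$\liminf_n\ \lambda_n^{-b-1}\int_0^\infty g_n^2\tilde w^{-2}ds\ge c_w^{-2}V(\mathcal K).$$

The result follows from (3.4) and (3.5). ∎

The benchmark is obtained from Pinsker's Gaussian prior and the van Trees inequality, in the manner of Gill, Levit (1995).

THEOREM 3.2 $r_n\sim R_n(V_0)$ *as $n\to\infty$.*

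PROOF. The upper bound follows as above, using $g(s)=(1-|s/\lambda|^\nu)_+$. For the lower bound, fix a small $\epsilon>0$. Constants may depend on $\epsilon$, except those in terms written $O(\epsilon)$.

Choose a continuous density $q\le1$ such that $\tilde q$ has compact support, $q\ge1-\epsilon$ on $[0,1]$, and $c\le(1+x^2)q(x)\le C$. For example, take the uniform density on a slightly larger interval and convolve it with narrow Cauchy and Fejér densities. Put $f_0(x)=q(x/T)/T$ and $p_0=w*f_0$.

For $T\ge1$ one has $p_0\ge cf_0$, and $Tp_0(Tx)\to q(x)$ as $T\to\infty$. By dominated convergence, $\int f_0^2/p_0\to1$. Also $\|f_0\|^2\le1/T$. So $T$ can be fixed so large that

$$\operatorname{supp}\tilde f_0\subset[-1,1],\qquad\|f_0\|_\nu\le\epsilon E,\qquad\int f_0^2/p_0\le1+\epsilon.$$

Define $\lambda$ by

$$\frac{\lambda^{2\nu+b+1}}{\pi c_w^2n}\int_0^1s^{b+\nu}(1-s^\nu)ds=E^2. \tag{3.7}$$

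Let $e_k$ run over the functions $\sqrt2\cos sx$ and $\sqrt2\sin sx$ with $s\in(2\pi/T)\mathbb Z\cap[\epsilon\lambda,(1-\epsilon)\lambda]$, and let $s_k$ be the frequency of $e_k$. Put

$$u_\theta=\sum_k\theta_ke_k,\qquad f_\theta=f_0(1+u_\theta),\qquad N(\theta)=\max\Big\{\frac{\|u_\theta\|_\infty}\epsilon,\ \frac{\|f_0u_\theta\|_\nu}{(1-\epsilon)E}\Big\}.$$

For large $n$, the condition $N(\theta)\le1$ implies $f_\theta\in\mathcal S$ and $w*f_\theta\ge(1-\epsilon)p_0$.

To bound the Fisher information, write $w*(f_0e_k)=\tilde w(s_k)f_0e_k+z_k$. The transform of $z_k$ is that of $f_0e_k$ multiplied by $\tilde w-\tilde w(s_k)$. By (3.1), this factor and its derivative are $o(\lambda^{-2a})$ within distance one of $\pm s_k$. Since $xf_0\in L^2$, Plancherel's theorem gives

$$\int z_k^2/p_0\le C\int(1+x^2)z_k^2\,dx=o(\lambda^{-b}).$$

By the Riemann–Lebesgue lemma, $\int f_0^2e_k^2/p_0\to\int f_0^2/p_0$. Hence, for large $n$, all $k$ and $N(\theta)\le1$,

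$$I_k(\theta):=\int\frac{(w*(f_0e_k))^2}{w*f_\theta}\le(1+O(\epsilon))\,c_w^2s_k^{-b}. \tag{3.8}$$

Let $\gamma$ be the density under which the $\theta_k$ are independent centred normal variables with variances

$$\tau_k^2=(1-\epsilon)^5\frac{s_k^b}{c_w^2n}\big((\lambda/s_k)^\nu-1\big)=O(\lambda^{-2\nu-1}).$$

Under $\gamma$, the trigonometric polynomial $u_\theta$ has degree $O(\lambda)$ and pointwise variance $O(\lambda^{-2\nu})$. Bernstein's inequality bounds its supremum by twice its maximum on a grid of $O(\lambda)$ points. Thus $\|u_\theta\|_\infty=O_P(\lambda^{-\nu}\sqrt{\log\lambda})$.

By (3.7), the mean of $\|f_0u_\theta\|_\nu^2$ is at most

$$(1+o(1))T^{-1}\sum_k\tau_k^2s_k^{2\nu}\le\big((1-\epsilon)^5+o(1)\big)E^2.$$

As a quadratic form in the variables $\theta_k/\tau_k$, it has entries $O(1/\lambda)$, which vanish unless $|s_k-s_l|\le2$. Its variance is therefore $O(1/\lambda)$. It follows that $N(\theta)\le1-\epsilon$ with $\gamma$–probability tending to one.

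Take the prior density $\varpi$ proportional to $\zeta^2\gamma$, where $\zeta=\min\{1,(1-N)_+/\epsilon\}$. It is Lipschitz and supported in $\{N\le1\}$, and its normalizing constant tends to one. Since $N$ is a norm, $|\partial_k\zeta|\le C\lambda^\nu=o(1/\tau_k)$. Hence

$$\mathcal I_k:=\int\frac{(\partial_k\varpi)^2}\varpi\le(1+o(1))\int\big(2\partial_k\zeta-\theta_k\zeta/\tau_k^2\big)^2\gamma\le(1+o(1))\tau_k^{-2}.$$

The van Trees inequality states that every estimator of $\theta_k$ has Bayes risk at least $(n\sup I_k+\mathcal I_k)^{-1}$. By (3.8), this is at least

$$(1-O(\epsilon))\frac{s_k^b}{c_w^2n}\big(1-(s_k/\lambda)^\nu\big).$$

Given $\hat f$, put $\hat\theta_k=T^{-1}\int_0^T(\hat f/f_0)e_k$. Since $f_0\ge(1-\epsilon)/T$ on $[0,T]$, Bessel's inequality gives

$$\|\hat f-f_\theta\|^2\ge(1-\epsilon)^2T^{-1}\sum_k(\hat\theta_k-\theta_k)^2.$$

There are $T/\pi$ indices per unit of frequency. Summing over $k$ gives, for large $n$,

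$$r_n\ge(1-O(\epsilon))\frac{\lambda^{b+1}}{\pi c_w^2n}\int_0^1s^b(1-s^\nu)ds=(1-O(\epsilon))\Big(E^2\lambda^{-2\nu}+\frac{V_0\lambda^{b+1}}{\pi c_w^2n}\Big),$$

where the equality uses (3.7). The last factor is at least $R_n(V_0)$, and $\epsilon$ is arbitrary. ∎

These results combine to give the main theorem.

THEOREM 3.3 *Under the assumptions of this section,*

$$Q(\nu):=\lim_{n\to\infty}\frac{r_n(\mathcal P)}{r_n}=\Big(\frac{V(\mathcal P)}{V_0}\Big)^{2\nu/(2\nu+4a+1)}.$$

*In particular:*

*(i) $Q(\nu)=1$ if and only if $\nu\le\nu^*$.*

*(ii) $Q(\nu)-1$ is of exact order $(\nu-\nu^*)^{\nu^*+2}$ as $\nu\downarrow\nu^*$.*

*(iii) For $\nu=2$, the limit is attained by the kernel with equal masses at $\pm\sqrt2/L$, where $L$ is the minimizer in (3.4) for $V=V(\mathcal P)$.*

*(iv) For $\nu>2$, it is attained with no smoothing, and*

$$Q(\nu)=\Big(\frac{(4a+1+\nu)(4a+1+2\nu)}{2\nu^2}\Big)^{2\nu/(2\nu+4a+1)}.$$

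PROOF. Apply Theorems 3.1 and 3.2 with (3.4), and then Theorems 2.1 and 2.2. ∎

Thus, for $\nu\le\nu^*$, an asymptotically minimax estimator is obtained from the delta sequence with mass $1-\kappa$ at the origin and masses $m_k/2$ at $\pm2j_k/L$.

Theorem 3.1 also applies to the normal family, with the degenerate law included. Its best feasible member is $e^{-cs^2}$, where $c=\inf_{0<s<1}\{-s^{-2}\log(1-s^\nu)\}\ge0$. This is positive at $s=1$. So for no $\nu$ and no non–random choice of parameters is Mair's estimator asymptotically minimax. For double exponential errors, the limits of $r_n(\mathcal K)/r_n$ are as follows, to two decimals.

| $\nu$ | best probability kernel | normal kernel | no smoothing |
|---|---|---|---|
| 1 | 1 | 1.05 | 2.39 |
| 2 | 1.13 | 1.39 | 2.50 |
| 3 | 2.38 | 2.38 | 2.38 |

## 4. The cross–validation score

The gains above require a kernel of width comparable to $1/L$. Mair's a priori choice has $\sigma L\to0$. It remains to examine his data–driven choice.

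In this section $\psi(s)=\exp(-\sigma^2s^2/2)$ and $\phi=\tilde p$. The score (3.11) of Mair (1994) is twice

$$S(L,\sigma)=\int_0^L\psi^3\Big(\Big(\psi-\frac{2n}{n-1}\Big)|\phi_n|^2+\frac2{n-1}\Big)ds.$$

It extends continuously to $\sigma=0$, where it equals

$$S_0(L)=\int_0^L\frac{2-(n+1)|\phi_n|^2}{n-1}ds.$$

LEMMA 4.1 *If $p\in L^2$ and $u_n\to\infty$, then*

$$\sup_{t\ge u_n}\Big|\frac nt\int_0^t|\phi_n-\phi|^2ds-1\Big|\to0\quad\text{in probability.}$$

PROOF. Let $\xi_j=e^{isX_j}-\phi(s)$, regarded as an element of $L^2(0,t)$ with the real inner product. The integral is $n^{-2}\sum_{j,k}\langle\xi_j,\xi_k\rangle$. Since $\big|\|\xi_j\|-\sqrt t\big|\le\|\phi\|$, the diagonal terms sum to $(1+o(1))t/n$, uniformly for $t\ge u_n$.

The variable $\langle\xi_1,\xi_2\rangle$ is the doubly centred version of $\sin(t(X_1-X_2))/(X_1-X_2)$. The density of $X_1-X_2$ is bounded by $\|p\|^2$, so its second moment is at most $\pi t\|p\|^2$. The off–diagonal part therefore has mean zero and variance at most $2\pi t\|p\|^2/n^2$. It exceeds $\epsilon t/n$ in absolute value with probability $O(1/t)$.

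Summing over $t=u_n(1+\epsilon)^i$, $i\ge0$, gives probability $O(1/u_n)$. Intermediate values of $t$ are covered by monotonicity of the integral, and $\epsilon>0$ is arbitrary. ∎

THEOREM 4.1 *Suppose that $\int s^2|\phi(s)|^2ds<\infty$. Then, with probability tending to one, $S_0$ attains its minimum and*

$$S(L,\sigma)>\min S_0\quad\text{for all }L>0,\ \sigma>0.$$

*On this event the infimum of the score over $L,\sigma>0$ is not attained.*

PROOF. Put $\epsilon=e^{-9}$. Since $\int_u^\infty|\phi|^2=o(u^{-2})$, there is a sequence $u_n\to\infty$ with $u_n^3=o(n)$ and $\int_{u_n}^\infty|\phi|^2=o(u_n/n)$. By Lemma 4.1 and the triangle inequality, with probability tending to one,

$$\int_{u_n}^t|\phi_n|^2ds\le(1+\epsilon/2)\,t/n\quad\text{for all }t\ge u_n.$$

For large $n$, this implies

$$S_0(t)-S_0(u_n)\ge\frac{(1-\epsilon)t-2u_n}{n-1}\quad\text{for all }t\ge u_n.$$

In particular, $S_0$ attains its minimum.

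Choose $t_0>0$ with $|\phi|\ge1/2$ on $[0,2t_0]$. With probability tending to one, for all $t\le t_0$,

$$S_0(t)-S_0(2t_0)\ge\int_{t_0}^{2t_0}|\phi_n|^2ds-\frac{4t_0}{n-1}\ge\frac{t_0}5.$$

Put $t_n=3u_n$, and take $n$ so large that $t_n>\max(1,t_0)$. On these events,

$$D(t):=S_0(t)-\min S_0\ge\frac{t_0}5\,1_{\{t\le t_0\}}+\frac{1-\epsilon}n(t-t_n)_+\quad\text{for all }t\ge0. \tag{4.1}$$

The rest of the proof holds for any fixed sample satisfying (4.1).

Let $H=(2n\psi^3-(n-1)\psi^4)/(n+1)$. As a function of $s\ge0$, it decreases from $1$ to $0$. Moreover

$$\psi^4\le H\le\psi^2,\qquad H-\psi^4\le2(1-\psi)\le\sigma^2s^2.$$

The integrand of $S$ equals $HS_0'-(H-\psi^4)/n$. Let $\mu$ be the probability measure on $[0,L]$ with $\mu((s,L])=H(s)$ for $0\le s<L$. By Fubini's theorem,

$$S(L,\sigma)-\min S_0=\int D\,d\mu-\frac1n\int_0^L(H-\psi^4)ds. \tag{4.2}$$

Since $\mu([0,t_0])\ge1-e^{-\sigma^2t_0^2}$, (4.1) gives

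$$\int D\,d\mu\ge c\min(1,\sigma^2)+\frac{1-\epsilon}n\int_{t_n}^{\max(L,t_n)}H\,ds, \tag{4.3}$$

where $c$ depends only on $t_0$.

If $\sigma t_n>1$, the term subtracted in (4.2) is at most $1/(n\sigma)\le\min(1,\sigma^2)t_n^3/n$.

If $\sigma t_n\le1$, its part over $s\le t_n$ is at most $\sigma^2t_n^3/n=\min(1,\sigma^2)t_n^3/n$. When $L>t_n$, the remaining part combines with the last term of (4.3) to give

$$\frac1n\int_{t_n}^L(\psi^4-\epsilon H)ds\ge\frac1{n\sigma}\int_{\sigma t_n}^{\sigma L}\big(e^{-2x^2}-\epsilon e^{-x^2}\big)dx\ge0.$$

The last inequality holds because the integrand changes sign only at $x=3$, and its integral over $[1,\infty)$ exceeds $e^{-8}-e^{-9}$.

In both cases $S(L,\sigma)-\min S_0\ge(c-t_n^3/n)\min(1,\sigma^2)$, which is positive for large $n$. The final assertion follows from continuity at $\sigma=0$. ∎

The hypothesis holds for every $f\in\mathcal S$ when $\nu+2a\ge1$, and for every density $f$ when the errors are double exponential. The theorem is asymptotic and makes no assertion about Mair's two samples of size 100. The following example shows that the condition $\nu+2a\ge1$ is sharp.

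THEOREM 4.2 *If $\nu+2a<1$, there are a density $f\in\mathcal S$ and a sequence of sample sizes along which, with probability tending to one,*

$$\inf_{L,\sigma>0}S(L,\sigma)<\min S_0.$$

PROOF. Choose $\beta$ with $2\nu+b+1<\beta<3$. Choose integers $n_k$ such that $\lambda_k=n_k^{1/\beta}$ satisfies $\lambda_{k+1}\ge e^{\lambda_k}$. Take $f_0$ as in the proof of Theorem 3.1, with $\epsilon=1/2$, and put

$$f(x)=f_0(x)\Big(1+\sum_k\sum_{l=1}^2a_{kl}\cos l\lambda_kx\Big).$$

The coefficients $a_{kl}>0$ are determined by

$$\int_{|s-l\lambda_k|\le1}|\phi|^2ds=\vartheta\lambda_k/n_k,\qquad\vartheta=21/20.$$

By (3.1), $a_{kl}^2=O(\lambda_k^{b+1-\beta})$. So $\sum a_{kl}\lambda_k^\nu$ is as small as desired if $\lambda_1$ is large, and then $f\in\mathcal S$.

Let $n=n_k$, $\lambda=\lambda_k$ and $u=3\log\lambda$. On $[u,\infty)$, the function $\phi$ consists of the two peaks at $\lambda$ and $2\lambda$, and a remainder of squared norm $o(1/n)$. The integral of $|\phi_n-\phi|^2$ over the two peaks has mean at most $4/n$. Lemma 4.1 and the Cauchy–Schwarz inequality give, uniformly in $t\ge u$,

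$$n\int_u^t|\phi_n|^2ds=t+n\int_u^t|\phi|^2ds+o_P(t+\lambda). \tag{4.4}$$

Consequently

$$n(S_0(t)-S_0(u))=t-n\int_u^t|\phi|^2ds+o_P(t+\lambda).$$

Up to bounded terms, the deterministic part is at least $-(\vartheta-1)\lambda$ for $u\le t\le2\lambda-1$. It is at least $t-2\vartheta\lambda$ for all $t\ge u$, and equals $-2(\vartheta-1)\lambda$ at $t=2\lambda+1$. For $t\le u$, the bound $S_0'\le2/(n-1)$ gives $n(S_0(t)-S_0(u))\ge-4u$. Hence, with probability tending to one, $S_0$ has a minimizer $\hat L$, and $\hat L=(2+o_P(1))\lambda$.

Direct differentiation gives

$$(n-1)\frac{\partial S}{\partial(\sigma^2)}(\hat L,0)=(n+2)\int_0^{\hat L}s^2|\phi_n|^2ds-\hat L^3.$$

The interval $[0,u]$ contributes $O(nu^3)=o(\lambda^3)$, since $\beta<3$. By (4.4) and integration by parts, the right side is at most

$$\big(8/3+5\vartheta-8+o_P(1)\big)\lambda^3=\big(-1/12+o_P(1)\big)\lambda^3.$$

So, with probability tending to one, $S(\hat L,\sigma)<\min S_0$ for some $\sigma>0$. ∎
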